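\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Meas}{\mathfrak{M}}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\marg}{\mu_2^{\mathrm{d}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp Stability for the Regularized Kantorovich Problem]
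{Bilevel Optimization of the Quadratically Regularized Kantorovich Problem:\\
Sharp Stability and Existence without Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study bilevel problems whose lower level is the Kantorovich problem with an
$L^2$-penalty. Hillbrecht and Meyer obtained optimal solutions from a
$1/2$-H\"older estimate for the lower-level solution operator, which requires lower
bounds on the cost and on both marginals. We prove that, without any such bound, the
operator is $3/5$-H\"older continuous in total variation on $L^2$-bounded sets of data
of given mass. Under their hypotheses, the modulus of continuity in total variation is
$t\log\log(1/t)$. For bounded measurable costs it is linear as soon as one marginal is
bounded away from zero. We also determine the moduli in $L^2$, and examples show that
all of them are optimal. Existence for the bilevel problem follows without a positive
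shift of the marginals and for unbounded costs, down to the critical Sobolev exponent.
\end{abstract}

\maketitle

\section{Introduction}

Let a cost $c\in L^2(\Omega)$ on $\Omega=\Omega_1\times\Omega_2$, nonnegative marginals
$\mu_i\in L^2(\Omega_i)$ of equal mass, and a parameter $\gamma>0$ be given. The
quadratically regularized Kantorovich problem of Lorenz, Manns, and Meyer \cite{LMM} is
\begin{equation}\tag{KP$_\gamma$}\label{eq:KP}
\left\{\quad
\begin{aligned}
\min_{\pi\in L^2(\Omega)}\quad
 &\int_\Omega c\,\pi+\frac\gamma2\|\pi\|_{L^2(\Omega)}^2\\
\text{s.t.}\quad &\pi\ge0,\quad \int_{\Omega_2}\pi(\cdot,y)\dd y=\mu_1,\quad
 \int_{\Omega_1}\pi(x,\cdot)\dd x=\mu_2 .
\end{aligned}\right.
\end{equation}
It has a unique solution $\Sol_\gamma(c,\mu_1,\mu_2)$. This makes it a convenient lower
level for bilevel problems, for instance when a marginal is to be identified from
observations of the plan, because the plan can be eliminated by means of $\Sol_\gamma$.
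Whether the reduced problem is solvable, and how regular its objective is, then depends
on the continuity of $\Sol_\gamma$.

This approach is due to Hillbrecht and Meyer \cite{HM}; see \cite{HMM,H} for the limit
$\gamma\searrow0$ and the finite-dimensional case. They show that $\Sol_\gamma$ is not
weakly continuous, but is $1/2$-H\"older continuous in $L^2$ on $L^2$-bounded sets of data
of fixed mass with $c\ge\underline c>-\infty$ and $\mu_1,\mu_2\ge\delta>0$
\cite[Proposition~4.6]{HM}. Their existence theorem \cite[Theorem~4.7]{HM} is tailored
to these hypotheses. Both marginals are mollified and raised by a positive constant,
and the cost is penalized in $W^{1,p}(\Omega)$ with $p>d\coloneqq\dim\Omega$.

We determine the optimal modulus of continuity of $\Sol_\gamma$, both with and without
the lower bounds. Since the upper level is posed in a space of measures, our main
interest is the total variation norm, that is, the $L^1$-norm. In the following table,
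the data are always bounded in $L^2$ and their total mass is bounded away from zero. In
each column, $t$ is the distance of the data in the norm of that column.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
further hypotheses & modulus in $L^1$ & modulus in $L^2$\\ \hline
none & $t^{3/5}$ & not uniformly continuous\\
data bounded in $L^q$, $2<q\le\infty$ & $t^{(2q-1)/(3q-1)}$ & $t^{(q-2)/(2q-2)}$\\
$c\ge\underline c$ and $\mu_1,\mu_2\ge\delta$ & $t\log\log(1/t)$ & $t^{1/2}$\\
$c$ bounded and $\mu_2\ge\delta$ & $t$ & not uniformly continuous\\
$c$ continuous and $\mu_1,\mu_2\ge\delta$ & $t$ & $t$
\end{tabular}
\end{center}
The upper bound $t^{1/2}$ in the third row is the result of \cite{HM}. The other upper
bounds are Theorems~\ref{thm:hoelder}, \ref{thm:loglog}, and~\ref{thm:lip}; the last entry
requires a connected domain. Every entry is optimal already for
$\Omega_1=\Omega_2=[0,1]$. The first row yields our existence result,
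Theorem~\ref{thm:exist}. It needs no shift of the marginals, and it admits every $p>1$
with $p\ge 2d/(d+2)$, which is the full range in which $W^{1,p}(\Omega)$ consists of
$L^2$-costs. It also allows the mollification to be replaced by a $BV$-type penalty.

The closest recent results concern the variant of \eqref{eq:KP} in which the penalty is
taken relative to $\mu_1\otimes\mu_2$. For that variant, Bayraktar, Eckstein, and Zhang
\cite{BEZ} prove H\"older stability in Wasserstein distances. Gonz\'alez-Sanz and Nutz
\cite[Theorem~5.1]{GN} prove local Lipschitz stability, also in total variation,
building on the error bound in \cite{GNR}. They assume a Lipschitz cost and a first
marginal with convex support and a density bounded from above and below. That variant has
a different minimizer, so these results do not apply to $\Sol_\gamma$. Moreover, the
method of \cite{GN,GNR} rests on stability of the dual variables, which need not even be
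unique up to constants in the first four rows of the table.

We regard the difference of two plans as a flow driven by the difference of their dual
variables, and we estimate the flow without showing that the latter difference is small.
Several tools are borrowed. Testing with truncations and summing over level sets is the
technique of Boccardo and Gallou\"et \cite{BG}. Lemma~\ref{lem:flow}(i) is a continuous
version of the count of short and long edges in acyclic flows, see \cite{GY,KL}. Bounds
for the $\ell^1$-norm of electrical flows were obtained from expansion in \cite{KM},
whereas Lemma~\ref{lem:flow}(ii) uses only degrees. The chaining of overlapping sections
in the proof of Theorem~\ref{thm:lip}(ii) is adapted from \cite[Section~3.1]{GNR}.

Section~\ref{sec:prelim} reduces all estimates to step functions.
Section~\ref{sec:stab}, the core of the paper, starts with the counterexamples and then
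proves the matching upper bounds. The bilevel problem is treated in
Section~\ref{sec:exist}.

\subsection{Notation and Standing Assumptions}\label{sec:assu}

\subsubsection*{Domains}
The sets $\Omega_i\subset\R^{d_i}$ are compact and have positive Lebesgue measure, and
$d=d_1+d_2$. In Sections~\ref{sec:prelim} and~\ref{sec:stab} we normalize the measures so
that $|\Omega_1|=|\Omega_2|=1$. This multiplies the objective and the marginals in
\eqref{eq:KP} by constants and does not change the minimizer. We write $\|\cdot\|_q$ for
$L^q$-norms, $(f\oplus g)(x,y)=f(x)+g(y)$, $(f\otimes g)(x,y)=f(x)g(y)$, and
$r_\pm=\max\{\pm r,0\}$. The essential oscillation of $c$ is denoted by $\osc c$.

\subsubsection*{Costs and Marginals}
Let $\DD$ be the set of triples $z=(c,\mu_1,\mu_2)$ of $L^2$-functions with $\mu_i\ge0$
and $\int\mu_1=\int\mu_2>0$. We put
\begin{gather*}
\|z\|_q\coloneqq\gamma^{-1}\|c\|_q+\|\mu_1\|_q+\|\mu_2\|_q,\\
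\DD_q(m,M)\coloneqq\Big\{z\in\DD\colon \int\mu_1\ge m,\ \|z\|_q\le M\Big\},
\qquad m,M>0.
\end{gather*}
Since $\Sol_\gamma(c,\mu_1,\mu_2)=\Sol_1(c/\gamma,\mu_1,\mu_2)$, we take $\gamma=1$ in all
lemmas, examples, and proofs of Sections~\ref{sec:prelim} and~\ref{sec:stab}. The plans
belonging to $z$ and $z'=(c',\mu_1',\mu_2')$ are denoted by $\pi$ and $\pi'$.

\subsubsection*{Bilevel Objective}
By $\Meas(X)$ and $\Prob(X)$ we denote the finite signed Borel measures and the
probability measures on $X$. The functional
$\JJ\colon\Meas(\Omega)\times\Meas(\Omega_1)\to\R$ is bounded from below on bounded
sets. It satisfies $\JJ(\pi,\mu_1)\le\liminf_k\JJ(\pi_k,\mu_1^k)$ whenever $\pi_k\to\pi$
in norm and $\mu_1^k\rightharpoonup^*\mu_1$. Both properties follow from the weak-$*$
lower semicontinuity assumed in \cite{HM}.

\section{Preliminaries}\label{sec:prelim}

For $z\in\DD$, the feasible set of \eqref{eq:KP} is closed and convex and contains
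$\mu_1\otimes\mu_2/\int\mu_1$. The plan $\pi$ is the $L^2$-projection of $-c$ onto this
set. Hence
\begin{gather}
\|\pi+c\|_2\le M^2/m+M\qquad\text{for } z\in\DD_2(m,M),\label{eq:apriori}\\
\|\Sol_1(c,\mu_1,\mu_2)-\Sol_1(c',\mu_1,\mu_2)\|_2\le\|c-c'\|_2.\label{eq:nonexp}
\end{gather}

The existence theorem for dual variables in \cite{LMM} requires the lower bounds that we
wish to avoid, so we discretize. Partition each $\Omega_i$ by the dyadic cubes of side
$2^{-n}$, discard the cells of measure zero, and use the product partition on $\Omega$.
A \emph{step function} is a function that is constant on the cells for some $n$, and
$E_n$ denotes averaging over the cells. The next lemma is standard.

\begin{lemma}\label{lem:step}
Let $z\in\DD$.

\emph{(i)} If $\alpha_i\in L^2(\Omega_i)$ and $(\alpha_1\oplus\alpha_2-c)_+$ has the
marginals $\mu_1,\mu_2$, then this function equals $\pi$. In this case we call
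$\alpha_1,\alpha_2$ \emph{multipliers} for $z$.

\emph{(ii)} If $z$ consists of step functions, then it has multipliers that are step
functions on the same partition.

\emph{(iii)} As $n\to\infty$, we have $\Sol_1(E_nz)\to\Sol_1(z)$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
(i) Let $u=\alpha_1\oplus\alpha_2-c$ and let $\varphi$ be feasible. As $\varphi-u_+$ has
vanishing marginals,
$\int(u_++c)(\varphi-u_+)=\int u_-(\varphi-u_+)=\int u_-\varphi\ge0$.
This characterizes the projection.

(ii) Restricted to step functions on the given partition, \eqref{eq:KP} is a feasible,
strictly convex quadratic program with linear constraints. Its KKT conditions say that
the minimizer has the form in (i).

(iii) Let $\pi_n=\Sol_1(E_nz)$. Since $E_n\pi$ is feasible for $E_nz$, we have
\[
\|\pi_n+E_nc\|_2\le\|E_n(\pi+c)\|_2\le\|\pi+c\|_2 .
\]
Every weak accumulation point of $(\pi_n)$ is feasible for $z$ and therefore equals
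$\pi$. Thus $\pi_n+E_nc\rightharpoonup\pi+c$, and the bound on the norms makes the
convergence strong.
\end{proof}

The operator $E_n$ preserves masses and constant pointwise bounds, and it increases
neither $L^q$-norms nor oscillations. It thus suffices to prove the estimates below for
step data, with constants independent of the partition. For step data, multipliers are
always taken to be step functions.

\section{Stability of the Regularized Solution Operator}\label{sec:stab}

\subsection{Counterexamples}

Throughout this subsection, $\Omega_1=\Omega_2=[0,1]$, $A=[0,\frac12]$, and
$A^c=(\frac12,1]$. All plans are optimal by Lemma~\ref{lem:step}(i). In each pair $z,z'$,
only the first marginal differs. We begin with the $L^2$-norm.

\begin{example}\label{ex:zero}
Let $c=0$, $2\le q\le\infty$, $0<\eps<1$, $B=[0,\eps]$, and $K=\eps^{-1/q}$. The
multipliers $(-(1+2K)\one_{A^c},\,1+2K\one_B)$ and $(-\one_{A^c},\,1+K\one_B)$ produce
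\[
\pi=\one_A\otimes(1+2K\one_B),\qquad \pi'=\one_A\oplus K\one_B .
\]
The data are bounded in $L^q$, and $\mu_2=\mu_2'=\frac12+K\one_B$. Moreover,
\[
|\mu_1-\mu_1'|\equiv\eps^{1-1/q},\qquad \|\pi-\pi'\|_2=\eps^{1/2-1/q}.
\]
So the H\"older exponent in $L^2$ cannot exceed $(q-2)/(2q-2)$. For $q=2$, uniform
continuity fails, although $c=0$ and $\mu_2\ge\frac12$.
\end{example}

\begin{example}\label{ex:half}
For $0<\eps<\frac12$, let
$R=\{(x,y)\in A\times A^c\colon (y-x)\bmod\frac12<\eps\}$. Its nonempty sections have
measure $\eps$. Set $c=-2$ on $Q=(A\times A)\cup(A^c\times A^c)$, $c=0$ on $R$, and $c=2$
elsewhere. The multipliers $(0,0)$ and $(\one_A-2\eps\one_{A^c},-\one_A)$ give
\[
\pi=2\cdot\one_Q,\qquad \pi'=\pi+\one_R-2\eps\one_{A^c\times A^c}.
\]
Here $\mu_1=\mu_2=\mu_2'=1$ and $|\mu_1'-1|\equiv\eps$, while
$\|\pi-\pi'\|_2\ge(\eps/2)^{1/2}$. Hence the exponent $1/2$ in
\cite[Proposition~4.6]{HM} is optimal in $L^2$, even for bounded costs.
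\end{example}

To obtain lower bounds in $L^1$, we force a perturbation along a long path.

\begin{example}\label{ex:path}
Take disjoint sets $V_0,V_2,\dots,V_{2n}\subset\Omega_1$ and disjoint sets
$V_1,V_3,\dots,V_{2n-1}\subset\Omega_2$, all of positive measure. Let $Q_k\subset\Omega$
be the rectangle with sides $V_{k-1}$ and $V_k$, and let $Q=\bigcup_{k=1}^{2n}Q_k$. For
$\theta>0$ put
\[
\rho=\theta\sum_{k=1}^{2n}\frac{(-1)^k}{|Q_k|}\one_{Q_k},\qquad
\Theta=\theta\sum_{k=1}^{2n}\frac1{|Q_k|}.
\]
Suppose that $\pi=u_+$, where $u=\alpha_1\oplus\alpha_2-c$ satisfies $u\ge|\rho|$ on $Q$,
and $u\le-2\Theta$ at all points outside $Q$ that have a coordinate in some $V_k$. Define
$e_0=0$ and $e_k=(-1)^k\theta/|Q_k|-e_{k-1}$, and add $e_k$ to the multiplier on $V_k$.
Since $|e_k|\le\Theta$, this yields the plan $\pi'=\pi+\rho$. Its second marginal is
$\mu_2$, and its first marginal arises from $\mu_1$ by moving the mass $\theta$ from
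$V_0$ to $V_{2n}$. Therefore
\begin{equation}\label{eq:path}
t\coloneqq\|z-z'\|_1=2\theta,\qquad \|\pi-\pi'\|_1=nt .
\end{equation}
We use three instances of this construction.

(a) Let $|V_k|=1/(4n)$ for all $k$, $0<h\le g\le n$, and $\theta=h/(16n^2)$, so that
$\Theta=2nh$ and $|Q|=1/(8n)$. Let $c=-(g+1+8nh)\one_Q$, and let the multipliers be
$-\frac12-4nh$ on the sets $V_k$ and $\frac12$ elsewhere. Then $u=g$ on $Q$, and the
above conditions hold. All marginals are at most $1$ and have mass at least $\frac14$.
For $g=h=n^{1/q-1}$ we get
\[
\|c\|_q\le10,\qquad t=\tfrac18n^{1/q-3},\qquad \|\pi-\pi'\|_1=\tfrac18n^{1/q-2}.
\]
On $L^q$-bounded sets, the exponent in $L^1$ is thus at most $(2q-1)/(3q-1)$.

(b) In (a), take $g=n$ and $h=1$ instead. Then $\mu_2\ge\frac12$ and $\osc c=9n+1$. By
\eqref{eq:path}, a Lipschitz constant in $L^1$ must grow at least linearly in $\osc c$.

(c) Write $s_k=|V_k|$, and let $s_k=2^{-3^k}$ for $k\ge2$. Let $V_0$ and $V_1$ fill the
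rest of $\Omega_1$ and $\Omega_2$, so that $s_0,s_1\ge\frac12$. Let the multipliers be
$0$ on $V_0$ and $1/s_{k-1}$ on $V_k$, $k\ge1$, and set
\[
\pi=\sum_{k=1}^{2n}\frac{\one_{Q_k}}{s_{k-1}},\qquad
c=\alpha_1\oplus\alpha_2-\pi+\one_{\Omega\setminus Q}\ge0,\qquad
\theta=\frac{s_{2n}^2}{8n}.
\]
Then $u\ge1$ on $Q$, $u=-1$ elsewhere, and $|\rho|\le\Theta\le\frac14$. All marginals
take values in $[\frac14,3]$. The costs are bounded in $L^2$, since
$\sum_k s_k/s_{k-1}^2$ is bounded independently of $n$. Finally,
$\log\log(1/t)\sim n\log9$. Hence $\|\pi-\pi'\|_1$ is of order $t\log\log(1/t)$ for data
that satisfy the hypotheses of \cite[Proposition~4.6]{HM}.
\end{example}

\subsection{H\"older Continuity without Lower Bounds}

We need two lemmas. The first shows that multipliers can be bounded from above even if
the marginals vanish somewhere. For $z\in\DD$ define
\[
G_z(x,y)\coloneqq1+\mu_1(x)+\mu_2(y)+|c(x,y)|+\|c(x,\cdot)\|_1+\|c(\cdot,y)\|_1 .
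\]
Then $\|G_z\|_q\le1+3\|z\|_q$ and $\|G_z-G_{z'}\|_2\le3\|z-z'\|_2$.

\begin{lemma}\label{lem:dual}
There is a constant $C=C(m,M)$ such that all step data $z\in\DD_2(m,M)$ have multipliers
with
\[
\alpha_1(x)\le C\big(1+\mu_1(x)+\|c(x,\cdot)\|_1\big),\qquad
\alpha_2(y)\le C\big(1+\mu_2(y)+\|c(\cdot,y)\|_1\big).
\]
Moreover, $\pi\le CG_z$ a.e.\ for every $z\in\DD_2(m,M)$.
\end{lemma}

\begin{proof}
Take any multipliers, and put $\psi=\pi+c$ and $K=M^2/m+M$. Then
$\alpha_1\oplus\alpha_2\le\psi$, with equality where $\pi>0$. By \eqref{eq:apriori},
\[
\int\alpha_1\mu_1+\int\alpha_2\mu_2=\int\psi\pi\ge-2K^2 .
\]
After adding opposite constants to $\alpha_1$ and $\alpha_2$, both integrals on the left
are at least $-K^2$. We multiply $\alpha_1\oplus\alpha_2\le\psi$ by $\mu_1$ and integrate
in $x$ to obtain
\[
m\,\alpha_2(y)_+\le K^2+M\|\psi(\cdot,y)\|_2 .
\]
Hence $\int(\alpha_2)_+\mu_2\le C$, and so $\int(\alpha_2)_-\mu_2\le C+K^2$. On
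$B=\{\mu_2\ge m/2\}$ we therefore have $\int_B(\alpha_2)_-\le C$. In addition,
$m\le m/2+M|B|^{1/2}$, so that $|B|\ge m^2/(4M^2)$. Integrating
$\alpha_1\oplus\alpha_2\le\psi$ over $y\in B$ gives
\[
|B|\,\alpha_1(x)\le\int_B(\alpha_2)_-+\mu_1(x)+\|c(x,\cdot)\|_1 .
\]
This is the bound for $\alpha_1$. The normalization is symmetric, so the bound for
$\alpha_2$ follows in the same way. Together they give $\pi\le CG_z$ for step data, and
Lemma~\ref{lem:step}(iii) extends this to all data.
\end{proof}

Now let $a$, $b$, and $W$ be step functions on $\Omega_1$, $\Omega_2$, and $\Omega$, with
$0\le W\le1$. We call
\[
j(x,y)=W(x,y)\,\big(a(x)-b(y)\big)
\]
a \emph{flow}. We denote its marginals by $f_1,f_2$ and put $\tau=\|f_1\|_1+\|f_2\|_1$.
The marginals $w_1,w_2$ of $W$ are called \emph{degrees}. Since $j(a-b)\ge0$ and $j=0$
where $a=b$, every bounded nondecreasing $\phi\colon\R\to\R$ satisfies
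\begin{equation}\label{eq:test}
\int_\Omega|j|\,|\phi(a)-\phi(b)|=\int f_1\phi(a)-\int f_2\phi(b)\le\tau\sup|\phi| .
\end{equation}

\begin{lemma}\label{lem:flow}
Every flow has the following properties.

\emph{(i)} For each $\eps>0$ there is a set $A_\eps\subset\Omega$ with
$|A_\eps|\le2\eps$ and $\int_{\Omega\setminus A_\eps}|j|\le\tau/\eps$.

\emph{(ii)} For $0<\eta\le1$, the integrals of $|j|$ over $\Omega_1\times\{w_2\ge\eta\}$
and over $\{w_1\ge\eta\}\times\Omega_2$ are each at most $17\tau/\eta$.
\end{lemma}

\begin{proof}
(i) The function $\phi(s)=|\{a<s\}|-|\{a>s\}|$ satisfies $|\phi|\le1$ and
$\phi(s')-\phi(s)\ge|\{s\le a\le s'\}|$ for $s<s'$. Let
\[
A_\eps=\{(x,y)\colon a(x)\ne b(y),\ |\phi(a(x))-\phi(b(y))|<\eps\}.
\]
The integral bound follows from \eqref{eq:test}. Fix $y$, put $s=b(y)$, and consider
$X=\{x\colon (x,y)\in A_\eps,\ a(x)>s\}$. If $X$ is nonempty and $s'=\max_Xa$, then
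\begin{equation}\label{eq:short}
X=\{s<a\le s'\},\qquad |\{s\le a\le s'\}|<\eps .
\end{equation}
The part of the section where $a<s$ is treated likewise. Thus $|A_\eps|\le2\eps$.

(ii) Let $\eps=\eta/4$, and fix $y$ with $w_2(y)\ge\eta$. The integral of $W(\cdot,y)$
over one of the sets $\{a\ge s\}$ and $\{a\le s\}$ is at least $2\eps$. Assume that it is
the first; otherwise change the signs of $a$ and $b$, which leaves $A_\eps$ unchanged. If
$X$ is nonempty, then \eqref{eq:short} gives $\int_{\{a>s'\}}W\dd x\ge\eps$, and so
\[
\int_Xj\dd x\le\eps(s'-s)\le\int_{\{a>s'\}}j\dd x .
\]
Whether or not $X$ is empty, it follows that
$\int j_+\dd x\le2\int|j|\one_{\Omega\setminus A_\eps}\dd x$. Consequently,
\[
\int|j|\dd x=2\int j_+\dd x-f_2(y)\le4\int|j|\one_{\Omega\setminus A_\eps}\dd x+|f_2(y)|.
\]
Integration over these $y$ gives the bound $16\tau/\eta+\tau\le17\tau/\eta$. The second
claim follows by exchanging the variables.
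\end{proof}

Any two step data $z,z'$ with multipliers $\alpha_i,\alpha_i'$ define a flow. Put
\begin{equation}\label{eq:secant}
\begin{gathered}
a=\alpha_1-\alpha_1',\qquad b=\alpha_2'-\alpha_2,\\
u=\alpha_1\oplus\alpha_2-c,\qquad \hat u=\alpha_1'\oplus\alpha_2'-c,\qquad
j=u_+-\hat u_+ .
\end{gathered}
\end{equation}
Note that $\hat u$ contains the cost $c$, so that $u-\hat u=a-b$. Hence $j$ is a flow,
with $W=j/(a-b)$ where $a\neq b$ and $W=1$ elsewhere. Writing $t=\|z-z'\|_1$, we have
\begin{equation}\label{eq:tau}
|j-(\pi-\pi')|\le|c-c'|\qquad\text{and therefore}\qquad\tau\le2t .
\end{equation}

\begin{theorem}\label{thm:hoelder}
Let $2\le q\le\infty$ and $m,M>0$. There is a constant $C=C(q,m,M)$ such that all
$z,z'\in\DD_q(m,M)$ satisfy
\begin{align}
\|\Sol_\gamma(z)-\Sol_\gamma(z')\|_1&\le C\,\|z-z'\|_1^{\frac{2q-1}{3q-1}},
\label{eq:H1}\\
\|\Sol_\gamma(z)-\Sol_\gamma(z')\|_2&\le C\,\|z-z'\|_1^{\frac{q-2}{2q-2}}
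\qquad\text{if }q>2.\label{eq:H2}
\end{align}
For $q=\infty$ the exponents are $2/3$ and $1/2$. Moreover,
$\Sol_\gamma\colon(\DD,\|\cdot\|_2)\to L^2(\Omega)$ is continuous.
\end{theorem}

\begin{proof}
Consider step data with $t>0$, the multipliers from Lemma~\ref{lem:dual}, and the flow
\eqref{eq:secant}. Let $G$ be a multiple of $G_z+G_{z'}$ that bounds $|c|$, $|c'|$, and
all four multipliers from above. We can take $\|G\|_q\le C$, and we have $|j|\le3G$. We
claim that
\begin{equation}\label{eq:energy}
\int_{\{G\le H\}}j^2\le12Ht\qquad\text{for all }H>0 .
\end{equation}
Let $\phi$ be the projection of $\R$ onto $[-6H,6H]$. At a point with $G\le H$ and $j>0$
we have $u>0$, and hence $\alpha_1,\alpha_2\ge-2H$. This gives $a\ge-3H$ and $b\le3H$,
so that
\[
\phi(a)-\phi(b)=\min\{a,6H\}-\max\{b,-6H\}\ge\min\{a-b,3H\}\ge j .
\]
If $j<0$, the same argument applies with $\alpha_i$ and $\alpha_i'$ exchanged. Thus
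$|j|\le|\phi(a)-\phi(b)|$ on $\{G\le H\}$, and \eqref{eq:energy} follows from
\eqref{eq:test} and \eqref{eq:tau}.

To prove \eqref{eq:H1}, we apply Lemma~\ref{lem:flow}(i) with $\eps=(t/H)^{1/3}$ and use
\eqref{eq:energy} on $A_\eps$:
\[
\int_{\{G\le H\}}|j|\le\frac{2t}\eps+(2\eps)^{1/2}(12Ht)^{1/2}\le CH^{1/3}t^{2/3}.
\]
For $q=\infty$ we take $H=\|G\|_\infty$. For $q<\infty$ we apply the Cauchy--Schwarz
inequality, Chebyshev's inequality, and \eqref{eq:energy} on the sets
$\{2^kH<G\le2^{k+1}H\}$. This gives
\[
\int_{\{G>H\}}|j|\le C\sum_{k\ge0}(2^kH)^{-q/2}(2^{k+1}Ht)^{1/2}
\le CH^{(1-q)/2}t^{1/2}.
\]
With $H=t^{-1/(3q-1)}$, both bounds become $Ct^{(2q-1)/(3q-1)}$. Since
$\|\pi-\pi'\|_1\le\|j\|_1+t$ and $t\le2M$, we obtain \eqref{eq:H1}.

Next, \eqref{eq:tau}, \eqref{eq:energy}, and $|c-c'|\le2G$ imply
\[
\|\pi-\pi'\|_2^2\le CHt+C\int_{\{G>H\}}G^2 .
\]
For $q<\infty$, the last integral is at most $CH^{2-q}$, and we choose $H=t^{-1/(q-1)}$.
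For $q=\infty$ we again take $H=\|G\|_\infty$. This proves \eqref{eq:H2}.

Finally, let $z_k\to z$ in $(\DD,\|\cdot\|_2)$. These data lie in a common set
$\DD_2(m,M)$, so the plans converge in $L^1$. By Lemma~\ref{lem:dual} they are dominated
by the $L^2$-convergent sequence $CG_{z_k}$. Vitali's theorem gives convergence in $L^2$.
\end{proof}

\subsection{Almost Lipschitz Continuity for Positive Marginals}

Under the hypotheses of \cite[Proposition~4.6]{HM}, the degrees of the flow
\eqref{eq:secant} are rarely small. This leads to the modulus found in
Example~\ref{ex:path}(c).

\begin{theorem}\label{thm:loglog}
Let $z,z'\in\DD_2(m,M)$. Suppose that $c,c'\ge\underline c>-\infty$ and that all four
marginals are at least $\delta>0$. If $t=\|z-z'\|_1>0$, then
\[
\|\Sol_\gamma(z)-\Sol_\gamma(z')\|_1\le C\,t\,\log\log(e^e+1/t)
\]
with a constant $C=C(m,M,\delta,\underline c/\gamma)$.
\end{theorem}

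\begin{proof}
We again use step data, the multipliers from Lemma~\ref{lem:dual}, and the flow
\eqref{eq:secant}.

\emph{Step 1: The degrees.}
Recall that $(s-r)_+\le s_+^2/(4r)$ for $r>0$. Wherever $\alpha_1(x)<0$, this gives
\[
\delta\le\int(\alpha_1(x)+\alpha_2-\underline c)_+\dd y
\le\frac{\|(\alpha_2-\underline c)_+\|_2^2}{4|\alpha_1(x)|}.
\]
By Lemma~\ref{lem:dual} and symmetry, all four multipliers are therefore bounded in
$L^2$. So are the functions $F_i=2|\alpha_i|+|\alpha_i'|+|\underline c|$. Where $\pi>0$,
we have $W=1$ or $\pi=j$. Hence $\pi\le W(\pi+|a-b|)\le W\,(F_1\oplus F_2)$, and
\[
\delta\le w_1F_1+w_1^{1/2}\|F_2\|_2,\qquad\text{which implies}\qquad
\frac1{w_1}\le\frac{2F_1}\delta+\frac{\|F_2\|_2^2}{\delta^2}.
\]
The analogous bound holds for $w_2$.

Let $Z$ be the disjoint union of $\Omega_1$ and $\Omega_2$, and define $v=(a,b)$ and
$w=(w_1,w_2)$ on $Z$. We have shown that $\|v\|_1\le K$ and $\|1/w\|_2\le K$ for a
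constant $K\ge1$. Extend $W$ symmetrically to $Z\times Z$, with the value zero for two
points of the same $\Omega_i$, and put
\[
Ph(\xi)=\frac1{w(\xi)}\int_ZW(\xi,\zeta)h(\zeta)\dd\zeta,\qquad Lh=w\,(h-Ph).
\]
The operator $L$ is symmetric, $\int_ZLh=0$, and $\|Lv\|_1=\tau\le2t$. Fix
$\eta\in(0,1)$, depending only on $K$, with $\frac12+\log K\le\frac14\log(e/\eta)$. As
$\|\pi-\pi'\|_1\le2M$, we may assume $t<\eta$.

\emph{Step 2: Reduction to points of small degree.}
Using quantiles of $v$, choose a set $T\subset\R$ of at most $C$ points, with $0\in T$,
such that $|\{v\in I\}|\le\eta/2$ for every component $I$ of $\R\setminus T$. Let $T'$
consist of the midpoints of consecutive points of $T$, and set $g=\dist(v,T)$.

Apply \eqref{eq:test} with $\phi=\sum_{s\in T\cup T'}\sgn(\cdot-s)$. It shows that the
pairs $(x,y)$ for which a point of $T\cup T'$ lies between $a(x)$ and $b(y)$ contribute
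at most $Ct$ to $\|j\|_1$. For all other pairs, $|a(x)-b(y)|=|g(x)-g(y)|\le g(x)+g(y)$.
Thus
\begin{equation}\label{eq:jg}
\|j\|_1\le Ct+\int_Zwg .
\end{equation}
If $w(\xi)\ge\eta$, then the set $\{\zeta\colon|v(\zeta)-v(\xi)|<g(\xi)\}$ has measure at
most $w(\xi)/2$. Hence $w(\xi)g(\xi)\le2\int W(\xi,\zeta)|v(\xi)-v(\zeta)|\dd\zeta$.
Lemma~\ref{lem:flow}(ii) and the inequality $g\le|v|$ now give
\begin{equation}\label{eq:ends}
\int_{\{w\ge\eta\}}wg\le Ct,\qquad \int_{\{w<t\}}wg\le Kt .
\end{equation}

\emph{Step 3: The range $t\le w<\eta$.}
For $s\in\R$, convexity of the absolute value gives Kato's inequality $L|v-s|\le|Lv|$.
The left-hand side has integral zero, so $\|L|v-s|\|_1\le2\tau$. Up to an additive
constant, $g$ equals $\sum_{s\in T}|v-s|-\sum_{s\in T'}|v-s|$. Consequently,
$\|Lg\|_1\le Ct$.

We test this against a Lyapunov function for $P$. Let $\ell=\log(e/w)\ge1$. By Jensen's
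inequality and $W\le1$,
\[
P\ell\le\tfrac12\log P(e^2/w^2)\le\tfrac12\log(e^2K^2/w)=\tfrac12\ell+\tfrac12+\log K .
\]
Thus $P\ell\le\frac34\ell$ on $\{w<\eta\}$, and $P\ell\le C$ on $\{w\ge\eta\}$. Put
$\Lambda_0=\log\log(e/t)$ and $\Lambda=\min\{\log\ell,\Lambda_0\}\ge0$. Then
$P\Lambda\le\min\{\log P\ell,\Lambda_0\}$, and therefore
\[
L\Lambda\ge
\begin{cases}
0&\text{on }\{w<t\},\\
w\log\frac43&\text{on }\{t\le w<\eta\},\\
-Cw&\text{on }\{w\ge\eta\}.
\end{cases}
\]
Multiplying by $g$ and using \eqref{eq:ends}, we find
\[
\log\tfrac43\int_{\{t\le w<\eta\}}wg\le\int_Zg\,L\Lambda+Ct
=\int_Z\Lambda\,Lg+Ct\le C(\Lambda_0+1)\,t .
\]
Together with \eqref{eq:tau}, \eqref{eq:jg}, and \eqref{eq:ends}, this proves the
theorem.
\end{proof}

\subsection{Lipschitz Continuity}

For bounded costs, the sections of the support of $\pi$ cannot be small. A lower bound on
one marginal is enough for this.

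\begin{lemma}\label{lem:sections}
Let $z\in\DD$ be step data with $\osc c\le\kappa$, $\mu_2\ge\delta>0$, and
$\|\mu_1\|_2\le M$. Put
\[
N(y)=\{x\colon\pi(x,y)>0\},\qquad \eta=\big(M^2/\delta^2+4\kappa/\delta\big)^{-1}\le1 .
\]
Then $|N(y)|\ge\eta$ for all $y$. If $\|c(\cdot,y)-c(\cdot,y')\|_\infty\le\delta/2$, then
$|N(y)\cap N(y')|\ge\eta/4$.
\end{lemma}

\begin{proof}
Choose $\beta(y)\le\alpha_2(y)$ such that $p_y=(\alpha_1+\beta(y)-c(\cdot,y))_+$ has
integral $\delta$. For all $y,y'$ we have $|\beta(y)-\beta(y')|\le\kappa$, since
otherwise one of $p_y,p_{y'}$ would have a strictly larger integral than the other. Hence
$p_y\le p_{y'}+2\kappa\le\pi(\cdot,y')+2\kappa$. Integration in $y'$ gives
$p_y\le\mu_1+2\kappa$. As $p_y$ vanishes outside $N(y)$,
\[
\delta\le M|N(y)|^{1/2}+2\kappa|N(y)|
\le\frac\delta2+\Big(\frac{M^2}{2\delta}+2\kappa\Big)|N(y)| .
\]
This is the first claim. For the second, we may assume $\beta(y)\le\beta(y')$. Then
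$\min\{p_y,p_{y'}\}\ge p_y-\delta/2$, so this minimum has integral at least $\delta/2$.
It vanishes outside $N(y)\cap N(y')$, and the same computation applies with $\delta/2$ in
place of $\delta$.
\end{proof}

\begin{theorem}\label{thm:lip}
Let $z,z'\in\DD$ and $\delta>0$.

\emph{(i)} If $\osc c,\osc c'\le\kappa$, $\mu_2,\mu_2'\ge\delta$, and
$\|\mu_1\|_2,\|\mu_1'\|_2\le M$, then
\[
\|\Sol_\gamma(z)-\Sol_\gamma(z')\|_1
\le35\Big(\frac{M^2}{\delta^2}+\frac{4\kappa}{\gamma\delta}\Big)\|z-z'\|_1 .
\]

\emph{(ii)} Let $\Omega_2$ be connected and equal to the closure of its interior, and let
$c\in C(\Omega)$. If all four marginals are at least $\delta$ and have $L^2$-norm at most
$M$, then
\[
\|\Sol_\gamma(z)-\Sol_\gamma(z')\|_2\le C\,\|z-z'\|_2 .
\]
The constant depends only on $\delta$, $M$, $\Omega_2$, and the oscillation and modulus
of continuity of $c/\gamma$.
\end{theorem}

\begin{proof}
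In (ii) we may assume $c'=c$ by \eqref{eq:nonexp}. There we also fix $r>0$ such that
$|c(x,y)-c(x,y')|\le\delta/4$ whenever $|y-y'|<2r$. For large $n$, the function $E_nc$
has the same property with $\delta/2$. In both parts we now pass to step data.

We next subdivide the segment $z_s=(1-s)z+sz'$, $s\in[0,1]$, along which the hypotheses
persist. Let $\Sigma\subset\Omega$ be a union of cells. Consider the triples
$(s,\alpha_1,\alpha_2)$ for which $u=\alpha_1\oplus\alpha_2-c_s$ is nonnegative on
$\Sigma$ and nonpositive elsewhere, and $\one_\Sigma u$ has the marginals prescribed by
$z_s$. They form a polyhedron, whose projection onto the $s$-axis is a closed interval,
possibly empty. By Lemma~\ref{lem:step}(ii), these finitely many intervals cover $[0,1]$.
Cut $[0,1]$ at all their endpoints. The distances of the data add up along the segment,
so it suffices to treat $z,z'$ whose multipliers belong to the same $\Sigma$. With $a,b$
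as in \eqref{eq:secant}, we then have the flow
\[
j\coloneqq\one_\Sigma\,(a-b)=\pi-\pi'+\one_\Sigma\,(c-c').
\]
Since $\Sigma\supset\{\pi>0\}$, Lemma~\ref{lem:sections} shows that $w_2\ge\eta$
everywhere.

(i) With $t=\|z-z'\|_1$ we have $\tau\le2t$. Lemma~\ref{lem:flow}(ii) gives
$\|\pi-\pi'\|_1\le34t/\eta+t\le35t/\eta$.

(ii) Now $j=\pi-\pi'$. For $x\in N(y)\cap N(y')$ we have $b(y')-b(y)=j(x,y)-j(x,y')$. By
Lemma~\ref{lem:sections},
\[
|b(y)-b(y')|^2\le\frac8\eta\big(\|j(\cdot,y)\|_2^2+\|j(\cdot,y')\|_2^2\big)
\qquad\text{if }|y-y'|<2r .
\]
Cover $\Omega_2$ by finitely many relatively open balls $U_k$ of radius $r$, and let
$b_k$ be the mean of $b$ on $U_k$. Integration over $U_k\times U_k$ yields
$\int_{U_k}|b-b_k|^2\le8\|j\|_2^2/\eta$. If $U_k$ and $U_l$ meet, their intersection has
positive measure, and so $|b_k-b_l|\le C\|j\|_2$. Since $\Omega_2$ is connected, it
follows that $\|b-b_1\|_2\le C\|j\|_2$. Lemma~\ref{lem:sections} with the variables
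exchanged gives $w_1\ge\eta$, and hence
\[
\eta\|a-b_1\|_2^2\le\int_\Sigma|a-b_1|^2\le2\|j\|_2^2+2\|b-b_1\|_2^2\le C\|j\|_2^2 .
\]
We conclude that
\[
\|j\|_2^2=\int(\mu_1-\mu_1')(a-b_1)-\int(\mu_2-\mu_2')(b-b_1)
\le C\|z-z'\|_2\|j\|_2 .\qedhere
\]
\end{proof}

The constant in (i) involves neither the dimension, nor the geometry of the domains, nor
any regularity of the cost. By Example~\ref{ex:path}(b), its linear growth in
$\kappa/\gamma$ is optimal. Examples~\ref{ex:zero} and~\ref{ex:half} show that (ii) fails
if one of the two lower bounds is dropped, or if the costs are merely bounded.

\section{Existence of Optimal Solutions of the Regularized Bilevel Problem}
\label{sec:exist}

We return to the usual Lebesgue measure. Fix $\marg\in\Prob(\Omega_2)$, a radius
$\varrho>0$, and a shift $\delta\ge0$. Let $\varphi_i\in L^2(\R^{d_i})$ be probability
densities supported in $\overline{B(0,\varrho)}$, and put
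\[
\Omega_i^\varrho=\Omega_i+\overline{B(0,\varrho)},\qquad
\TT_i\mu=\varphi_i*\mu+\delta/|\Omega_i^\varrho|\in L^2(\Omega_i^\varrho).
\]
Let $\EE$ denote extension by zero from $\Omega$ to
$\Omega_1^\varrho\times\Omega_2^\varrho$. With $\Sol_\gamma$ taken on this larger set,
consider
\begin{equation}\tag{BK$_\gamma^{\varrho,\delta}$}\label{eq:BK}
\left\{\quad
\begin{aligned}
\inf_{\pi,\mu_1,c}\quad&\JJ(\pi,\mu_1)+\RR(c)\\
\text{s.t.}\quad&c\in L^2(\Omega),\quad\mu_1\in\Prob(\Omega_1),\\
&\pi=\Sol_\gamma(\EE c,\TT_1\mu_1,\TT_2\marg)|_\Omega .
\end{aligned}\right.
\end{equation}
If $\marg$ has a density in $L^2(\Omega_2)$, we may also leave the marginals unchanged:
\begin{equation}\tag{BK$_\gamma$}\label{eq:BK0}
\left\{\quad
\begin{aligned}
\inf_{\pi,\mu_1,c}\quad&\JJ(\pi,\mu_1)+\RR(c)+\RR_1(\mu_1)\\
\text{s.t.}\quad&c\in L^2(\Omega),\quad\mu_1\in\Prob(\Omega_1)\cap L^2(\Omega_1),\\
&\pi=\Sol_\gamma(c,\mu_1,\marg).
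\end{aligned}\right.
\end{equation}
The penalties $\RR$ and $\RR_1$ are defined on $L^2$ and take values in $[0,\infty]$. We
call a penalty \emph{admissible} if it is not identically $\infty$ and its sublevel sets
are bounded in $L^2$ and compact in $L^1$.

\begin{theorem}\label{thm:exist}
Let $\gamma>0$, let $\JJ$ be as in Section~\ref{sec:assu}, and let $\RR$ be admissible.

\emph{(i)} Problem \eqref{eq:BK} has a globally optimal solution for every $\varrho>0$
and every $\delta\ge0$.

\emph{(ii)} If $\marg\in L^2(\Omega_2)$, and $\RR_1$ is admissible and finite at some
probability density, then \eqref{eq:BK0} has a globally optimal solution.

If $\Omega$ is the closure of a Lipschitz domain, both statements apply to
\begin{equation}\label{eq:sobolev}
\RR(c)=\frac1{p\gamma}\|c-c_{\mathrm d}\|_{W^{1,p}(\Omega)}^p,\qquad
c_{\mathrm d}\in W^{1,p}(\Omega),\quad 1<p<\infty,\quad p\ge\frac{2d}{d+2}.
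\end{equation}
\end{theorem}

\begin{proof}
(i) Both smoothed marginals are nonnegative and have mass $1+\delta$, so there is a
feasible point with finite objective value. The feasible pairs $(\pi,\mu_1)$ form a
bounded set of measures, on which $\JJ$ is bounded from below. Hence $\RR(c_k)$ is
bounded along a minimizing sequence $(\pi_k,\mu_1^k,c_k)$. After passing to a
subsequence, $\mu_1^k\rightharpoonup^*\bar\mu_1\in\Prob(\Omega_1)$, and $(c_k)$ is bounded
in $L^2$ and converges in $L^1$ to some $\bar c\in L^2(\Omega)$. As the sublevel sets of
$\RR$ are closed in $L^1$, we have $\RR(\bar c)\le\liminf_k\RR(c_k)$.

Moreover, $\TT_1\mu_1^k\to\TT_1\bar\mu_1$ in $L^2$. For a continuous kernel with compact
support, this follows by dominated convergence. The general case follows by
approximation, because $\|\varphi*\mu\|_2\le\|\varphi\|_2$ for probability measures
$\mu$.

The lower-level data thus lie in a common set $\DD_2(m,M)$ and converge in $L^1$. By
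\eqref{eq:H1} with $q=2$,
\[
\pi_k\to\bar\pi\coloneqq\Sol_\gamma(\EE\bar c,\TT_1\bar\mu_1,\TT_2\marg)|_\Omega
\qquad\text{in }L^1(\Omega).
\]
So $(\bar\pi,\bar\mu_1,\bar c)$ is feasible, and it is optimal by the lower
semicontinuity of $\JJ$ and $\RR$.

(ii) Now $\RR_1(\mu_1^k)$ is bounded as well. A subsequence of $(\mu_1^k)$ is therefore
bounded in $L^2$ and converges in $L^1$ to a probability density $\bar\mu_1\in L^2$ with
$\RR_1(\bar\mu_1)\le\liminf_k\RR_1(\mu_1^k)$. We conclude from \eqref{eq:H1} as before.

Finally, the sublevel sets of \eqref{eq:sobolev}, extended by $\infty$ outside
$W^{1,p}(\Omega)$, are bounded in $L^2$ by the Sobolev embedding. They are compact in
$L^1$ by Rellich's theorem and the reflexivity of $W^{1,p}(\Omega)$.
\end{proof}

\begin{remark}
The case of smooth kernels, $\varrho=\delta>0$, and \eqref{eq:sobolev} with $p>d$ is
\cite[Theorem~4.7]{HM}. For $d\ge3$ and $p=2d/(d+2)$, the embedding into $L^2(\Omega)$ is
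not compact, so continuity of $\Sol_\gamma$ in $L^2$ would not suffice for the above
proof. For smaller $p$, the costs leave $L^2(\Omega)$. In (ii), one may take
$\RR_1(\mu_1)=\|\mu_1\|_2^2+|\mu_1|_{BV}$ if $\Omega_1$ is the closure of a Lipschitz
domain.
\end{remark}

\begin{remark}
If $\delta>0$, then Theorem~\ref{thm:lip}(i) applies to \eqref{eq:BK}, although $\EE c$
is discontinuous in general. On sets of uniformly bounded costs, the map
$(c,\mu_1)\mapsto\pi$ is thus Lipschitz continuous from
$L^1(\Omega)\times\Meas(\Omega_1)$ to $\Meas(\Omega)$. In particular, the tracking term
$|\pi-\pi_{\mathrm d}|(D)$ proposed in \cite{HM} is a Lipschitz function of the
upper-level variables on such sets.
\end{remark}

Compactness in $L^1$ cannot be replaced by weak compactness in
Theorem~\ref{thm:exist}(ii). We show this by adapting the oscillating multipliers of
\cite[Example~4.2]{HM} so that the second marginal stays fixed.

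\begin{example}
Let $\Omega_i=[0,1]$, $\gamma=1$, $A=[0,\frac12]$, and $s=8/13$. Put
$\alpha_2=2s\one_{A^c}$. Let $\alpha_1^k$ equal $s$ on $A^c$ and alternate between $s$
and $-s$ on $2k$ equal subintervals of $A$. The plans
$\pi_k=(\alpha_1^k\oplus\alpha_2)_+$ are optimal for $c=0$. They have mass one, a common
second marginal $\marg$, and first marginals bounded by $2$. Their weak limit $\bar\pi$
takes the values $s/2$, $2s$, $s$, and $3s$ on $A\times A$, $A\times A^c$, $A^c\times A$,
and $A^c\times A^c$.

The function $\chi=(\one_A-\one_{A^c})\otimes(\one_A-\one_{A^c})$ has vanishing
marginals, and $\int\bar\pi\chi=s/8>0$. For small $\eps>0$, the plan $\bar\pi-\eps\chi$
is therefore nonnegative and has a smaller norm than $\bar\pi$. So $\bar\pi$ is not
optimal for $c=0$.

Now take \eqref{eq:sobolev} with $c_{\mathrm d}=0$, let $\RR_1$ be the indicator
functional of $\{0\le\mu_1\le2\}$, and set
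\[
\JJ(\pi,\mu_1)=\sum_{i\ge1}2^{-i}\min\Big\{1,\Big|\int\psi_i\dd(\pi-\bar\pi)\Big|\Big\}
\]
for a dense sequence $(\psi_i)$ in $C(\Omega)$. This functional is weak-$*$ continuous,
and the infimum in \eqref{eq:BK0} is zero. A minimizer would have $c=0$ and
$\pi=\bar\pi$, so none exists.
\end{example}

\end{document}
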